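# Coalition formation for task allocation: an elementary proof of inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the theorem of Service and Adams that, unless $P=NP$, coalition formation with $m$ tasks cannot be approximated in polynomial time within $O(m^{1-\epsilon})$ for any $\epsilon>0$, in either the resource model or the service model. Their proof cites the corresponding theorem for independent sets in graphs, which rests on the PCP theorem, parallel repetition, Fourier analysis of long codes and a finite field incidence theorem. We prove the full coalition formation theorem by a self-contained deterministic reduction from 3SAT that uses none of these. A shortage of agents can forbid a group of tasks of any fixed size, not only a pair. As a result, a classical polylogarithmic proof check, which we prove in full, can be amplified by counting arguments. For the resource model alone, a one-paragraph reduction shows that every ratio smaller than $m$ is NP-hard to achieve.

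**Keywords** Coalition formation · Task allocation · Inapproximability · Dispersers

## 1 Introduction

When tasks need several agents and agents are scarce, a multi-agent system must decide which tasks to perform and who will perform them. If there are $m$ tasks, serving only the most valuable satisfiable one secures a $1/m$ share of the optimal utility. Can an efficient algorithm do substantially better?

Service and Adams [19, Theorem 4.3] showed that it cannot. In both of their models, a polynomial time $O(m^{1-\epsilon})$ approximation implies $P=NP$. Their argument is short because it leaves the difficulty to the theorem of Håstad [12] and Zuckerman [27] on independent sets in graphs.

This paper simplifies the proof as a whole, including the work behind that citation. A graph can forbid only pairs of tasks. A service that is needed by $r$ tasks and offered by $r-1$ agents forbids a group of $r$ tasks, and $r$ may be any constant. We let each task assert some facts about a satisfying assignment, and we forbid *every* small group whose assertions have a short refutation. The amplification then has to cope only with assertions that are missing, and for this a union bound and a greedy covering suffice.

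Apart from the NP-completeness of 3SAT, the proof uses only textbook facts, such as polynomial interpolation, the Schwartz–Zippel bound, Bertrand's postulate and Chebyshev's inequality. It does not reprove the Håstad–Zuckerman theorem for graphs, since our $r$ grows as $\epsilon$ shrinks.

Section 2 reviews the earlier proof and identifies the ideas we borrow. Section 3 defines the two models. Section 4 derives the theorem from two constructions and gives the separate argument for the resource model. Section 5 carries out both constructions, and Sect. 6 concludes.

## 2 Related work

Shehory and Kraus [20] studied task allocation with pooled resources, and Vig and Adams [25] introduced services for robots whose resources cannot be pooled. Service and Adams [19] proved inapproximability for both models by turning the vertices of a graph into tasks and its edges into agents. We know of no earlier proof that avoids the hardness theorem for graphs. That theorem has two parts, which we discuss separately.

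### 2.1 Håstad's verifier

Feige et al. [9] connected proof checking with independent sets by creating a vertex for each local view of a proof. Our tasks play the same role. To reach the exponent $1-\epsilon$, Håstad [12] combined the PCP theorem [2,3] with Raz's parallel repetition theorem [16] and a Fourier analysis of long codes. The last step has since been simplified [13,18]. The PCP theorem has also received simpler proofs, by Dinur [8] and recently by Amireddy et al. [1]. These improvements shorten individual stages but keep all of them.

We need only the earlier and much easier verifier of Babai et al. [4], which reads polylogarithmically many bits. Sections 5.1.1 and 5.1.2 present it using the low-degree test of Rubinfeld and Sudan [17] and the vanishing certificate of Ben-Sasson and Sudan [5]. Nothing in those two sections is new.

Section 5.1.3 uses the cube decoding identity of Chor et al. [7]. Amireddy et al. [1] apply the same kind of multilinear encoding to polylogarithmic amounts of data, but they must test and correct the encoding, whereas we do neither. Our covering argument is an erasure analogue of decoding XOR codes with advice [24].

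### 2.2 Zuckerman's disperser

Zuckerman introduced the use of dispersers to amplify approximation gaps [26]. He later made Håstad's reduction deterministic by constructing dispersers of linear degree [27], using expander walks and the incidence theorem of Bourgain, Katz and Tao [6].

Theorem 4.3 below gives a disperser of this kind with a different proof. Its building block follows the extractors of Trevisan [23] and of Ta-Shma, Zuckerman and Safra [22], and is analyzed by the collision argument of the leftover hash lemma [14]. Chaining extractors over blocks of geometrically varying length comes from [15,21]. We slide such a chain along the input and count the inputs on which it always fails, in the manner of the rising sun lemma. This sliding construction, and the use of forbidden groups to bypass the PCP theorem and its refinements, are the steps we have not seen elsewhere.

## 3 Problem description

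An instance lists a set of agents and $m$ tasks, each task with a utility. Each agent is assigned to at most one task. The objective is to maximize the total utility of the satisfied tasks. The two models of [19] differ in when a task is satisfied.

**Definition 1** (Resource Model) Agents hold, and tasks demand, given quantities of each resource. A task is satisfied when the combined holdings of its agents meet each of its demands.

**Definition 2** (Service Model) Each agent offers a set of services and performs at most one of them. Each task demands a given number of performers of each service, and it is satisfied when its agents supply them.

The models coincide when each agent offers one service, viewed as one unit of one resource. Our main reduction produces only such instances.

We write $[N]=\{1,\dots,N\}$ and take logarithms to base 2. The *density* $\mu(S)$ of a subset $S$ of a finite set is the fraction of the elements that lie in $S$. Lists may contain repetitions, which are counted separately.

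**Definition 3** (Refutation) A *constraint* is a condition on at most three Boolean variables. A *form* is a sum of variables modulo 2, and an *equation* prescribes the value of a form. Given a set $\Psi$ of constraints, a set of equations is *$r$-refutable* if it has no common solution with some set of at most $r$ constraints from $\Psi$.

For fixed $r$, this property can be decided in polynomial time. Try every set of at most $r$ constraints and every way of satisfying them on their at most $3r$ variables, and apply Gaussian elimination.

## 4 Complexity results

The following is the theorem of Service and Adams.

**Theorem 4.1** *Let $\epsilon>0$. Unless $P=NP$, no polynomial time algorithm approximates coalition formation with $m$ tasks within a factor of $O(m^{1-\epsilon})$, under either Definition 1 or Definition 2. This holds even when every utility is 1.*

We use two constructions, both proved in Sect. 5. The first produces a list of questions. If the formula is unsatisfiable, then answering even a small fraction of them leads to a short contradiction.

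**Theorem 4.2** *For every $s>0$ there are an integer $r\ge2$ and a polynomial time algorithm that turns a 3-CNF formula $\varphi$ of length $n$ into a set $\Psi$ of constraints and a list of forms $\lambda_1,\dots,\lambda_N$, with $N\ge n$, such that:*

1. *If $\varphi$ is satisfiable, then so is $\Psi$.*
2. *If $\varphi$ is unsatisfiable, then for every $A\subseteq[N]$ of density at least $s$ and all bits $(b_q)_{q\in A}$, some set of at most $r$ of the equations $\lambda_q=b_q$ is $r$-refutable.*

The second arranges the questions in short tuples, very few of which fit inside any small set.

**Theorem 4.3** *Fix an integer $c\ge2$ and let $s=4^{-c-1}$. Given $N\ge2$, one can compute, in time polynomial in $N$, an integer $W$ with $\log N\le W=O(\log N)$ and a list of $2^{cW}$ tuples over $[N]$, each of length at most $W$, with the following property. For every $S\subseteq[N]$ of density at most $s$, at most $2^{4W}$ of the tuples have all their entries in $S$.*

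*Proof of Theorem 4.1* We may assume $\epsilon\le1$. Choose an integer $c$ with $\epsilon(c+1)\ge6$, and let $s=4^{-c-1}$. Given $\varphi$, apply Theorem 4.2 and then Theorem 4.3.

For each listed tuple $(q_1,\dots,q_D)$ and each bit vector $(b_1,\dots,b_D)$, create a task of utility 1 that *asserts* the equations $\lambda_{q_i}=b_i$. The number of tasks is $m\le2^{(c+1)W}$.

Call a nonempty set $R$ of at most $r$ tasks a *conflict* if its assertions, taken together, are $r$-refutable. For each conflict $R$, create a new service and $|R|-1$ agents that offer only this service. Each task in $R$ demands one performer of it. A set of tasks can then be satisfied simultaneously exactly when it contains no conflict. Since $c$ and $r$ are constants, the instance is built in polynomial time.

Suppose $\varphi$ is satisfiable, and fix a solution of $\Psi$. For each tuple, select the task whose assertions are true of that solution. These tasks contain no conflict, so the optimum is at least $2^{cW}$.

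Suppose $\varphi$ is unsatisfiable, and let $T$ be a nonempty set of tasks containing no conflict. Two tasks on the same listed tuple contradict each other, so $T$ uses $|T|$ different members of the list. Let $A$ be the set of their entries. For each $q\in A$, choose an equation $\lambda_q=b_q$ asserted by a task of $T$. If $\mu(A)\ge s$, then Theorem 4.2 yields a conflict within $T$. Hence $\mu(A)<s$, and Theorem 4.3 gives $|T|\le2^{4W}$.

Finally, $m^{1-\epsilon}\le2^{(c-5)W}$. On a satisfiable formula, an algorithm with ratio $Cm^{1-\epsilon}$ therefore attains utility at least $2^{5W}/C$. This exceeds $2^{4W}$ once $n>C$, because $2^W\ge n$. Such an algorithm decides 3SAT. ∎

In the service model, whether a given set of tasks can be satisfied is a bipartite matching question. In the resource model this question is already hard for two tasks, which permits a much shorter proof and a larger gap. We place a hard instance on every pair of tasks, as Guruswami et al. [11] did for pairs of paths.

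**Theorem 4.4** *Fix $m\ge2$. Under the resource model with $m$ tasks of utility 1, it is NP-hard to distinguish optimum $m$ from optimum at most 1.*

*Proof* Set splitting asks whether a set $U$ has a two-coloring under which each of the given subsets $C_1,\dots,C_l$ contains both colors. It is NP-complete [10]. For each pair $P$ of tasks, create agents $(P,u)$ for $u\in U$ and resources $(P,i)$ for $i\in[l]$. Agent $(P,u)$ holds one unit of $(P,i)$ whenever $u\in C_i$. Both tasks in $P$ demand one unit of every $(P,i)$. Given a splitting, assign the two color classes in copy $P$ to the two tasks of $P$. This satisfies all tasks. Conversely, if both tasks of some $P$ are satisfied, their agents in copy $P$ form two disjoint sets that each meet every $C_i$, which gives a splitting. ∎

Choosing $m$ with $Cm^{1-\epsilon}<m$ gives a second proof of Theorem 4.1 for the resource model.

## 5 The two constructions

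The constructions are independent of each other, and each has its own notation.

### 5.1 Questions with short refutations

#### *5.1.1 Testing low degree*

Let $p>d+1$ be prime, and put $\alpha_i=(-1)^{i+1}\binom{d+1}{i}$. For $f:\mathbb F_p^K\to\mathbb F_p$, define

$$f_y(x)=\sum_{i=1}^{d+1}\alpha_i f(x+iy).$$

If $f$ is a polynomial of total degree at most $d$, then its $(d+1)$-st differences vanish, so $f_y(x)=f(x)$ for all $x,y$.

**Theorem 5.1** (Rubinfeld and Sudan [17]) *Suppose $f_y(x)\ne f(x)$ for at most a fraction $\eta\le1/(3(d+2)^2)$ of the pairs $(x,y)$. Then $f$ differs on at most a fraction $(2d+3)\eta$ of the points from a polynomial of degree at most $d$ in each variable.*

*Proof* Fix $x$, and choose $y,z$ uniformly. The pairs $(x+iy,z)$ and $(x+jz,y)$ are uniform for $1\le i,j\le d+1$. So, except with probability $2(d+1)\eta$,

$$f_y(x)=\sum_{i,j}\alpha_i\alpha_jf(x+iy+jz)=f_z(x).$$

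Fixing the best $z$ gives a value $g(x)$ with $\Pr_y[f_y(x)\ne g(x)]\le2(d+1)\eta$. In particular, $f$ and $g$ differ on at most a fraction $(2d+3)\eta$ of the points.

Now fix $x$ and $t$, and again choose $y,z$ uniformly. Each pair $(x+jy,t+jz)$ is uniform, so

$$g(x)=f_y(x)=\sum_j\alpha_jf_{t+jz}(x+jy)=\sum_i\alpha_if_{y+iz}(x+it)=\sum_i\alpha_ig(x+it)$$

except with probability $(d+1)\eta+2(d+2)(d+1)\eta<1$. The middle equality is a rearrangement and always holds. The two ends do not depend on $y,z$, so they are equal.

Along any line, this recurrence determines $g$ from $d+1$ consecutive values, and the polynomial interpolating those values obeys the same recurrence. Thus $g$ has degree at most $d$ on every line. Interpolating one coordinate at a time completes the proof. ∎

#### *5.1.2 Checking a formula with small circuits*

Let $h=\lceil\log n\rceil$. By padding $\varphi$, we may assume that $n$ is large.

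**Theorem 5.2** (after Babai et al. [4]) *There are an absolute integer constant $a$ and a polynomial time algorithm that turns $\varphi$ into a list of at least $n$ Boolean circuits of fan-in two, over a common pool of input variables. Each circuit has at most $h^a$ inputs and gates in total. If $\varphi$ is satisfiable, some assignment is accepted by every circuit. Otherwise, every assignment is rejected by at least half of the circuits.*

*Proof* Let $k$ be least with $h^k\ge n$. Put $K=3k+3$, which is at most $h$, and put $d=2h^2$. Choose a prime $p$ between $h^6$ and $2h^6$. Since $h^k\le hn$, we have $p^K=n^{O(1)}$.

Let $H=\{0,\dots,h-1\}\subseteq\mathbb F_p$, and name the variables of $\varphi$ by points of $H^k$. Represent a clause by a point $x=(u_1,u_2,u_3,b_1,b_2,b_3)\in H^K$, meaning that for some $j$ the variable $u_j$ has the value $b_j\in\{0,1\}$. Let $C$ be the polynomial of degree less than $h$ in each variable that is 1 on the clauses and 0 on the rest of $H^K$. Put $Z(X)=\prod_{t\in H}(X-t)$, and consider the identity

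$$C(x)\prod_{j=1}^3\bigl(f(u_j)-b_j\bigr)=\sum_{i=1}^KZ(x_i)\,Q_i(x).\tag{1}$$

If $\varphi$ is satisfiable, let $f$ interpolate a satisfying assignment, with degree less than $h$ in each variable. The left side then has total degree at most $d$ and vanishes on $H^K$. Divide it successively by $Z(x_1),\dots,Z(x_K)$. The remainder has degree less than $h$ in each variable and vanishes on $H^K$, so it is zero. Thus (1) has a solution $f,Q_1,\dots,Q_K$ of total degree at most $d$.

Conversely, (1) forces $f(u_j)=b_j$ for some $j$ at every clause. So if (1) has any solution, then setting $u$ true exactly when $f(u)=1$ satisfies $\varphi$.

The inputs of the circuits are tables of values for $f$ on $\mathbb F_p^k$ and for the $Q_i$ on $\mathbb F_p^K$, written in binary and read modulo $p$. The *test* indexed by $(x,y)\in\mathbb F_p^{2K}$ checks three things:

- equation (1) holds at $x$;
- $(Q_i)_y(x)=Q_i(x)$ for every $i$;
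- $f_{y'}(x')=f(x')$, where $x',y'$ are the first $k$ coordinates of $x,y$.

If $\varphi$ is satisfiable, the solution above passes every test.

Suppose some tables fail at most a fraction $\eta=h^{-5}$ of the tests. Replace each table by the polynomial from Theorem 5.1. Then (1) holds at all but a fraction $\eta+(K+3)(2d+3)\eta=O(h^{-2})$ of the points. Both sides have total degree at most $3h^3$, and distinct polynomials of that degree agree on at most a fraction $3h^3/p$ of the points. Hence (1) holds identically, and $\varphi$ is satisfiable.

For each pair $\tau,\tau'\in\mathbb F_p^{2K}$, build a circuit that accepts when all $p$ tests $\tau+j\tau'$, $j\in\mathbb F_p$, pass. With the values of $C$, $Z$ and the $\alpha_i$ computed in advance, this circuit has size $h^{O(1)}$. There are $p^{4K}\ge n$ circuits. In a random circuit, the $p$ tests are uniform and pairwise independent. If $\varphi$ is unsatisfiable, each test fails with probability greater than $\eta$. By Chebyshev's inequality, the circuit then accepts with probability at most $1/(p\eta)\le1/2$. ∎

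#### *5.1.3 Recovering missing answers*

*Proof of Theorem 4.2* Take the circuits of Theorem 5.2 and give every gate its own variable. Let $\Psi$ state that each gate is computed correctly and that each output is 1. Part 1 follows.

Arrange the input and gate variables of circuit $j$, with repetition if needed, in an array $v_{j,i}$ indexed by $i=(i_1,\dots,i_a)\in[h]^a$. For $z=(z_1,\dots,z_a)\in(\mathbb F_2^h)^a$, define the *basic form*

$$\theta_j(z)=\sum_{i\in[h]^a}z_1(i_1)\cdots z_a(i_a)\,v_{j,i}.$$

It is linear in each of $z_1,\dots,z_a$. Writing $e_1,\dots,e_h$ for the unit vectors, we therefore have, for every $z$,

$$v_{j,i}=\sum_{\sigma\in\{0,1\}^a}\theta_j(z_1+\sigma_1e_{i_1},\dots,z_a+\sigma_ae_{i_a}).\tag{2}$$

Let $\Lambda$ be the list of basic forms, indexed by the pairs $(j,z)$. It has polynomial length, because $2^{ah}=n^{O(1)}$. Put $\gamma=2^{-a-1}$, choose a positive integer $\kappa$ with $(1-\gamma)^\kappa<s/2$, and put $\beta=s/(2\kappa)$. For $q\in\Lambda^\kappa$, let $\lambda_q$ be the sum of the $\kappa$ coordinates of $q$. These are the required forms, and $N=|\Lambda|^\kappa\ge n$.

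Now let $\varphi$ be unsatisfiable, and let $A\subseteq\Lambda^\kappa$ and $(b_q)_{q\in A}$ be as in part 2.

*Recovering most basic forms.* Fix all but one of the $\kappa$ coordinates. The members of $\Lambda$ that complete them to a member of $A$ make up a *fiber*. As long as some fiber has at least $\beta|\Lambda|$ members not covered by previously chosen fibers, choose it, and call one of its members a *pivot*. There are at most $1/\beta$ pivots. Every covered basic form is a pivot plus two forms indexed by $A$, because the fixed coordinates cancel.

Let $U$ be the set left uncovered. Every fiber meets $U$ in fewer than $\beta|\Lambda|$ members. So the members of $A$ with some coordinate in $U$ have density at most $\kappa\beta=s/2$ in $\Lambda^\kappa$. Hence $s\le s/2+(1-\mu(U))^\kappa$, which gives $\mu(U)<\gamma$.

*Recovering most circuits.* Call a circuit *good* if less than a fraction $2^{-a}$ of its basic forms lie in $U$. More than half of the circuits are good. For random $z$, each of the $2^a$ terms in (2) is a uniformly random basic form of circuit $j$. If $j$ is good, some $z$ therefore makes all of these terms covered. Thus every variable of a good circuit is a sum of pivots and of at most $2^{a+1}$ forms indexed by $A$. Fix one such expression for each variable.

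*The refutation.* Guess a value for each pivot. Substituting the guess and the bits $b_q$ into the fixed expressions gives a value to every variable of every good circuit. By Theorem 5.2, these values violate a constraint of some good circuit. Collect that constraint, together with the at most $3\cdot2^{a+1}$ equations $\lambda_q=b_q$ used to evaluate its variables.

Do this for every guess. In total we collect at most $r=3\cdot2^{a+1+\lceil1/\beta\rceil}$ equations and at most $r$ constraints. A common solution would give the pivots the values of one of the guesses. It would satisfy the equations collected for that guess, and so it would violate the constraint collected for that guess. Hence there is no common solution. ∎

### 5.2 Tuples that escape small sets

#### *5.2.1 Stretching a seed*

Let $g,d,w$ be positive integers with $w$ even, and let $q=2^w$. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2^{w/2}$. View a string $u$ of $d^2w$ bits as a polynomial $u(X,Y)$ over $\mathbb F_q$ of degree less than $d$ in each variable. For a *seed* $y=(\xi,a_1,\dots,a_g,b_1,\dots,b_g)\in\mathbb F_q^{2g+1}$, define

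$$E(u,y)=\bigl(\pi(\xi\,u(a_i,b_j))\bigr)_{i,j\in[g]}\in\{0,1\}^{g^2w/2}.$$

**Theorem 5.3** *For every $T\subseteq\{0,1\}^{g^2w/2}$, fewer than $q^{2gd}$ strings $u$ satisfy*

$$\Pr_y[E(u,y)\in T]>\mu(T)+g^2\sqrt d\,q^{-1/4}.$$

*Proof* Suppose the set $F$ of such strings has at least $q^{2gd}$ members. Choose $u\in F$ and $y$ independently and uniformly. We obtain a contradiction by showing that $E(u,y)$ is within statistical distance $g^2\sqrt d\,q^{-1/4}$ of uniform.

Fix $(i,j)$. Reveal $y$, together with the polynomials $u(a_{i'},Y)$ for $i'\ne i$ and $u(X,b_{j'})$ for $j'\ne j$. This determines every entry of $E(u,y)$ other than entry $(i,j)$. Let $\rho$ be the conditional distribution of that entry.

The revealed polynomials divide $F$ into at most $q^{(2g-2)d}$ classes, and this division does not depend on $\xi,a_i,b_j$. Draw $u'$ uniformly from the class of $u$. Then $\mathbb E\|\rho\|_2^2$ is the probability that $u$ and $u'$ give the same entry $(i,j)$.

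We have $\Pr[u=u']\le q^{(2g-2)d}/|F|\le1/q$. If $u\ne u'$, the two polynomials agree at $(a_i,b_j)$ with probability at most $(2d-2)/q$. If they disagree there, the random multiplier $\xi$ makes the entries equal with probability $q^{-1/2}$. Hence

$$\mathbb E\|\rho-\text{uniform}\|_2^2=\mathbb E\|\rho\|_2^2-q^{-1/2}\le2d/q.$$

The entry has $q^{1/2}$ possible values. By the Cauchy–Schwarz inequality, the expected statistical distance of $\rho$ from uniform is at most $\frac12q^{1/4}\sqrt{2d/q}\le\sqrt d\,q^{-1/4}$. Now replace the $g^2$ entries, one at a time, by independent uniform values. Each replacement moves the joint distribution by at most this amount. ∎

#### *5.2.2 Sliding a window*

We chain the maps $E$ so that each supplies the seed of the next. If all outputs of the chain fall in a small set, then one of its input blocks is largely predictable from the bits to its left. A string on which this happens at every position has a short description.

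*Proof of Theorem 4.3* Put

$$L=2c,\qquad g=6L,\qquad d=2gc,\qquad w_i=L^iw_0,\qquad \ell_i=d^2w_i,\qquad Y_i=\{0,1\}^{g^2w_i/2}.$$

Choose the even constant $w_0$ so large that the numbers $\eta_i=g^2\sqrt d\,2^{-w_i/4}$ satisfy $\sum_{i\ge1}\eta_i\le2s$.

For $i\ge1$, a member of $Y_{i-1}$ has $3gw_i$ bits, so its first $(2g+1)w_i$ bits can serve as a seed. Taking $w=w_i$ in Sect. 5.2.1 gives a map

$$E_i:\{0,1\}^{\ell_i}\times Y_{i-1}\to Y_i.$$

For this map, the bound $q^{2gd}$ of Theorem 5.3 equals $2^{\ell_i/c}$.

To start the chain we need a map $E_0:\{0,1\}^{\ell_0}\times[\ell_0/c]\to Y_0$ with the following property. For every $T\subseteq Y_0$ of density at most $4s=4^{-c}$, fewer than $K=2^{\ell_0/c}$ strings $u$ have all their values $E_0(u,\cdot)$ in $T$. For a random map, a given $T$ and a given set of $K$ strings violate this with probability at most $2^{-2\ell_0K}$. Since $|Y_0|\le K$, there are at most $2^K2^{\ell_0K}<2^{2\ell_0K}$ such choices. So a suitable $E_0$ exists. It is a finite table that depends only on $c$.

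*The tuples.* Let $J$ be least with $|Y_J|\ge N$. Put $W_i=\ell_0+\dots+\ell_i$ and $W=W_J$, so that $\log N\le W=O(\log N)$. Map $Y_J$ to $[N]$ by reduction modulo $N$. Taking preimages under this map at most doubles densities.

A *window* of a bit string is a substring of length $W$ that ends at a position divisible by $\ell_0$. Cut a window, from left to right, into blocks $u_J,\dots,u_1,u_0$ of lengths $\ell_J,\dots,\ell_1,\ell_0$. Its *outputs* are the images in $[N]$ of

$$E_J\bigl(u_J,\ \dots\ E_1(u_1,E_0(u_0,y))\dots\bigr),\qquad y\in[\ell_0/c].$$

The tuple of a string $x\in\{0,1\}^{cW}$ lists all outputs of all its windows. Its length is at most $(cW/\ell_0)(\ell_0/c)=W$. All $2^{cW}$ tuples, and the fields used to compute them, can be constructed in time polynomial in $N$.

*One window.* Fix $S\subseteq[N]$ with $\mu(S)\le s$. Let $T_J\subseteq Y_J$ be its preimage, so that $\mu(T_J)\le2s$. Given a window, define

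$$T_{i-1}=\{y\in Y_{i-1}:E_i(u_i,y)\in T_i\},\qquad i=J,\dots,1.$$

For $i\ge1$, call $u_i$ *exceptional* if $\mu(T_{i-1})>\mu(T_i)+\eta_i$. Call $u_0$ exceptional if $\mu(T_0)\le4s$ and all values $E_0(u_0,\cdot)$ lie in $T_0$. The set $T_i$ is determined by the bits to the left of $u_i$. Given those bits, fewer than $2^{\ell_i/c}$ values of $u_i$ are therefore exceptional.

If all outputs of the window lie in $S$, then some block is exceptional. Indeed, if none of $u_J,\dots,u_1$ is, then $\mu(T_0)\le2s+\sum_{i\ge1}\eta_i\le4s$, and so $u_0$ is.

*All windows.* Call a string *trapped* if all outputs of all its windows lie in $S$. Prefixes of trapped strings are trapped. For $t$ divisible by $\ell_0$, let $B_t$ be the number of trapped strings of length $t$. When $t\ge W$, such a string is determined by:

1. the index $i$ of an exceptional block in its last window;
2. the trapped prefix of length $t-W_i$ that precedes this block;
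3. the block itself, for which there are fewer than $2^{\ell_i/c}$ choices;
4. the remaining $W_i-\ell_i\le\ell_i/(L-1)\le\ell_i/c$ bits.

Since $\ell_i\le W_i$, it follows that

$$B_t\le\sum_{i=0}^J2^{2W_i/c}\,B_{t-W_i}.$$

We claim that $B_t\le2^{W+3t/c}$. This is clear for $t<W$. For $t\ge W$, induction gives

$$B_t\le2^{W+3t/c}\sum_{i=0}^J2^{-W_i/c}\le2^{W+3t/c},$$

because $W_i/c\ge i+1$. Taking $t=cW$ shows that at most $2^{4W}$ tuples have all their entries in $S$. ∎

## 6 Conclusions

We have derived the $O(m^{1-\epsilon})$ inapproximability of coalition formation, in both models and assuming only $P\ne NP$, directly from 3SAT. Because agents can forbid groups of tasks, identity (2) and a greedy covering take the place of proof composition, parallel repetition and long codes. A collision count and a recurrence take the place of the incidence theorem and expander walks.

The main reduction runs in polynomial time for each fixed $\epsilon$, but its exponent is very large and we have not tried to reduce it. For the resource model, Theorem 4.4 avoids this cost and shows that, unless $P=NP$, the trivial ratio $m$ is the best possible.
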